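\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bfd}{\mathbf{d}}

\title{A Nonunimodal Minimal Filling Architecture\\ without Computer Calculation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dao and Rodriguez disproved the unimodality conjecture for polynomial neural networks by showing that $(2,3,4,5,4,6,4,1)$ is a minimal filling architecture for the quadratic activation. Their proof rests on a machine computation of the rank of a $65\times110$ Jacobian matrix. We give an elementary proof that can be checked by hand. Cutting the network at its valley turns the problem into one of interpolation by quartics on a tetrahedron, which we solve one edge and one face at a time.
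\end{abstract}

\section{Polynomial Neural Networks and Filling Architectures}

The functions computed by a network with a power activation are dense in an algebraic variety. Kileel, Trager, and Bruna \cite{KTB} used this variety to measure expressivity, and asked how narrow the layers can be if it is to be the whole space. We fix terminology and then recall their conjecture.

\begin{definition}
Let $\sigma$ raise each entry of a vector to the $r$th power. A \emph{polynomial neural network} of \emph{depth} $L$ and \emph{architecture} $\bfd=(d_0,\dots,d_L)$ is a map
\[
x\mapsto W_L\sigma W_{L-1}\cdots\sigma W_1x,\qquad W_i\in\RR^{d_i\times d_{i-1}}.
\]
It belongs to the \emph{ambient space} of $d_L$-tuples of forms of degree $r^{L-1}$ in $d_0$ variables. The Zariski closure of the set of all such maps is the \emph{neurovariety} $\calV_\bfd$.
\end{definition}

\begin{definition}
We call $\bfd$ \emph{filling} if $\calV_\bfd$ is the ambient space. We call it \emph{minimal filling} if, in addition, lowering one or more of $d_1,\dots,d_{L-1}$ always destroys this property.
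\end{definition}

\begin{conjecture}[{\cite[Conjecture 12]{KTB}}]\label{conj}
Every minimal filling architecture is \emph{unimodal}: its widths weakly increase up to some layer and weakly decrease from there on.
\end{conjecture}

Dao and Rodriguez \cite{DR} found counterexamples by a computer search. To show that their main example is filling, they evaluate the Jacobian of its $65$ output coefficients with respect to its $110$ weights at a chosen point, and compute its rank modulo $101$. We replace this computation by a short argument. The minimality half of their proof is already a parameter count, and we include it in condensed form.

Two classical ideas guide the argument. The first is to test a representation by sums of powers on a tangent space, which goes back to Terracini; see \cite{CC,FOS}. The second is to move interpolation conditions onto linear subspaces where they force a form to vanish, as in Hirschowitz's m\'ethode d'Horace \cite{Hir}. No result of these papers is assumed.

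\section{The Counterexample by Hand: $(2,3,4,5,4,6,4,1)$}

From now on the activation is squaring.

\begin{theorem}[Dao--Rodriguez \cite{DR}]\label{thm}
The nonunimodal architecture $\bfd=(2,3,4,5,4,6,4,1)$ is minimal filling. In particular, Conjecture~\ref{conj} is false.
\end{theorem}

Lemmas~\ref{lem:front} and~\ref{lem:back} show that the blocks $(2,3,4,5,4)$ and $(4,6,4)$ are filling. Lemma~\ref{lem:tetra} is the key step, and allows us to join them in Lemma~\ref{lem:fill}. Minimality is Lemma~\ref{lem:min}.

We identify binary forms of degree $n$ with the space $P_n$ of real polynomials in $t$ of degree at most $n$. We write $S_n$ for the real forms of degree $n$ in $z_1,\dots,z_4$, so that $\dim S_4=35$. A polynomial map is \emph{dominant} if its image is Zariski dense. This holds whenever its differential is onto at some point, and it is preserved by products and compositions of maps.

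\subsection{The two sides of the valley}

\begin{lemma}\label{lem:front}
The architecture $(2,3,4,5,4)$ is filling.
\end{lemma}

\begin{proof}
The squares of $1,t,1+t$ span $P_2$, so $(2,3,4)$ computes every element of $P_2^4$. For $f\in P_n^4$, put $f_5=f_1+\dots+f_4$. It is enough to prove that
\[
P_n^4\times\RR^{4\times m}\to P_{2n}^4,\qquad (f,W)\mapsto W(f_1^2,\dots,f_m^2)^T
\]
is dominant for $(n,m)=(2,4)$ and $(4,5)$. Indeed, the first case supplies four rows of $W_3$, we take their sum as the fifth row, and the second case supplies $W_4$.

When $W$ is the projection onto the first four coordinates, the differential has image
\[
\bigoplus_{i=1}^4\bigl(f_iP_n+\langle f_1^2,\dots,f_m^2\rangle\bigr).
\]
The $i$th summand equals $P_{2n}$ for a Zariski open set of $f$. These four sets meet if each is nonempty, and by symmetry we need only treat $i=1$. Take $f_1=t^n$, so that the squares must span $P_{2n}$ modulo $t^n$. For $n=2$, use $f=(t^2,1,1+t,0)$. For $n=4$, use $f=(t^4,1,t,t+t^2)$: modulo $t^4$, the squares of $f_2,\dots,f_5$ are the basis
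\[
1,\qquad t^2,\qquad t^2+2t^3,\qquad 1+4t+6t^2+4t^3.\qedhere
\]
\end{proof}

The next fact was stated by Terracini and proved by Carlini and Chipalkatti \cite[Proposition 3.12]{CC}. We use their dual form of the tangent space test, at a special point which shortens the proof.

\begin{lemma}\label{lem:back}
The architecture $(4,6,4)$ is filling.
\end{lemma}

\begin{proof}
Let the first layer compute $\ell_1,\dots,\ell_6\in S_1$, any four of them independent, and let the second layer form
\[
(\ell_1^2+\ell_3^2,\ \ell_2^2+\ell_3^2,\ \ell_4^2+\ell_6^2,\ \ell_5^2+\ell_6^2).
\]
Suppose that $(\lambda_1,\lambda_2,\lambda_4,\lambda_5)\in(S_2^*)^4$ annihilates the image of the differential, and put $\lambda_3=\lambda_1+\lambda_2$. Varying the second layer gives $\lambda_i(\ell_j^2)=0$, and varying $\ell_i$ gives $\lambda_i(\ell_iS_1)=0$. In particular,
\[
\lambda_1(\ell_2\ell_3)=\lambda_3(\ell_2\ell_3)-\lambda_2(\ell_2\ell_3)=0.
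\]
Thus $\ell\mapsto\lambda_1(\ell^2)$ is a quadratic form on $S_1/\langle\ell_1\rangle$. In the corresponding projective plane, it vanishes on the line through $\ell_2,\ell_3$ and at the three noncollinear points $\ell_4,\ell_5,\ell_6$ off that line. No conic does this, so $\lambda_1=0$. By symmetry $\lambda_2=\lambda_4=\lambda_5=0$, and the differential is onto.
\end{proof}

\subsection{Quartics on a tetrahedron}

For $g\in P_8^4$, write $g^2=(g_1^2,\dots,g_4^2)$ and $\pi=g_1g_2g_3g_4$. For $F\in S_4$, let $c_{ij}$ be the coefficient of $z_i^2z_j^2$. Define the hyperplane
\[
H=\{F\in S_4: c_{13}+c_{14}+c_{23}+c_{24}=0\}.
\]

\begin{lemma}\label{lem:tetra}
For $g$ in a nonempty Zariski open subset of $P_8^4$, the linear map
\[
H\oplus P_{32}\to P_{64},\qquad (F,p)\mapsto F(g^2)+\pi p
\]
is onto.
\end{lemma}

\begin{proof}
Surjectivity is an open condition, so one $g$ is enough. The source has dimension $34+33=67$ and the target has dimension $65$, so we need a kernel of dimension at most two. It therefore suffices to find $g$ with $\pi\ne0$ such that
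\begin{equation}\label{eq:goal}
F\in H,\quad c_{24}=0,\quad \pi\mid F(g^2)\qquad\Longrightarrow\qquad F\in\langle z_1z_2z_3z_4\rangle.
\end{equation}

\smallskip
\noindent\emph{Choice of the octics.}
Fix six distinct real numbers $\rho_{ij}=\rho_{ji}$, one for each edge of the coordinate tetrahedron. Put $e_{ij}=t-\rho_{ij}$ and
\[
\begin{aligned}
g_1&=e_{23}^2e_{34}^2e_{24}\,h_1,&\qquad g_2&=e_{34}^2e_{41}^2e_{13}\,h_2,\\
g_3&=e_{41}^2e_{12}^2e_{24}\,h_3,& g_4&=e_{12}^2e_{23}^2e_{13}\,h_4.
\end{aligned}
\]
Here the $h_k$ are monic cubics whose twelve roots are real, distinct, and different from the $\rho_{ij}$. The curve $t\mapsto g^2(t)$ then meets the edge $ij$ at $t=\rho_{ij}$, and the face $z_k=0$ at the roots of $h_k$. Set $u_{ij}=g_i^2/g_j^2$ and $\alpha_{ij}=u_{ij}(\rho_{ij})>0$. For a general choice of the twelve roots:
\begin{enumerate}[label=(\alph*),nosep]
\item $u_{ij}'(\rho_{ij})\ne0$ for all $i\neq j$;
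\item $\alpha_{12}\alpha_{23}\alpha_{34}\alpha_{41}\ne1$;
\item for each $k$, the $3\times3$ matrix $\bigl(g_i(\tau)^2\bigr)$, with $i\ne k$ and $h_k(\tau)=0$, is invertible.
\end{enumerate}
Each condition is the nonvanishing of a rational function of the roots, so we need only see that none fails identically. If a root of $h_i$ tends to $\rho_{ij}$, then $(u_{ij}'/u_{ij})(\rho_{ij})$ is unbounded, which gives (a). If a root of $h_1$ tends to $\rho_{12}$, the product in (b) tends to $0$. If the roots of $h_k$ tend to the three numbers $\rho_{ik}$, the matrix in (c) tends to an invertible diagonal matrix.

\smallskip
\noindent\emph{The edges.}
Let $F$ satisfy the hypotheses of \eqref{eq:goal}, and let $F_{ij}(z_i,z_j)$ be obtained from $F$ by setting the other two variables $z_k,z_l$ to zero. Put $\mu=4$ for the edges $12,23,34,41$ and $\mu=2$ for the edges $13,24$. Then $e_{ij}^\mu$ divides $\pi$, $g_k^2$, and $g_l^2$. Hence it divides
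\[
F_{ij}(g_i^2,g_j^2)=g_j^8\,F_{ij}(u_{ij},1).
\]
Since $g_j(\rho_{ij})\neq0$, condition (a) shows that $(z_i-\alpha_{ij}z_j)^\mu$ divides $F_{ij}$.

Let $a_i$ be the coefficient of $z_i^4$ in $F$. Along the cycle $12,23,34,41$ we have
\[
F_{ij}=a_i(z_i-\alpha_{ij}z_j)^4,\qquad\text{so}\qquad a_j=\alpha_{ij}^4a_i.
\]
Going once around the cycle and using (b), we find that every $a_i$ is zero, so these four $F_{ij}$ vanish. In particular $c_{14}=c_{23}=0$. As $F\in H$ and $c_{24}=0$, also $c_{13}=0$. On each of the edges $13$ and $24$, the vanishing of the $a_i$ gives
\[
F_{ij}=b_{ij}\,z_iz_j(z_i-\alpha_{ij}z_j)^2
\]
for a scalar $b_{ij}$, and $-2\alpha_{ij}b_{ij}=c_{ij}=0$. So $F$ vanishes on all six edges.

\smallskip
\noindent\emph{The faces.}
Every monomial of $F$ now involves at least three variables. The restriction of $F$ to $z_k=0$ is therefore the product of the other three variables and a linear form $L_k$ in them. At a root $\tau$ of $h_k$ we have $F(g^2(\tau))=0$ and $g_i(\tau)\ne0$ for $i\neq k$, so $L_k(g^2(\tau))=0$. By (c), $L_k=0$. Thus every $z_k$ divides $F$, which proves \eqref{eq:goal}.
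\end{proof}

\subsection{Filling and minimality}

\begin{lemma}\label{lem:fill}
The architecture $\bfd=(2,3,4,5,4,6,4,1)$ is filling.
\end{lemma}

\begin{proof}
The network computes $W_7\,\sigma(q(g^2))$, where $g\in P_8^4$ is computed by $(2,3,4,5,4)$ and $q\in S_2^4$ by $(4,6,4)$. By Lemmas~\ref{lem:front} and~\ref{lem:back}, the closed set $\calV_\bfd$ contains this polynomial for all $g$, $q$, and $W_7$. A product of two quadrics is a difference of two squares, so $\calV_\bfd$ contains the image of
\[
\Phi:P_8^4\times S_2^4\to P_{64},\qquad \Phi(g,q)=(q_1q_2+q_3q_4)(g^2).
\]
We differentiate $\Phi$ at
\[
q=\bigl(z_1z_2,\ z_3z_4,\ z_1^2-z_2^2,\ \varepsilon(z_3^2-z_4^2)\bigr),\qquad\varepsilon\ne0,
\]
and at a general $g$. Thus the $g_i$ are pairwise coprime of degree $8$, and Lemma~\ref{lem:tetra} applies.

The ideal $(q_1,\dots,q_4)$ contains $z_1z_2$, $z_3z_4$, and every $z_i^3$; for example, $z_1^3=z_2q_1+z_1q_3$. Hence it contains all quartic monomials except possibly $z_1^2z_3^2$, $z_1^2z_4^2$, $z_2^2z_3^2$, $z_2^2z_4^2$. These four are congruent modulo $(q_3,q_4)$, so the ideal contains $H$. Varying $q$ therefore produces every $F(g^2)$ with $F\in H$. Writing $G_\varepsilon=q_1q_2+q_3q_4$ and varying $g$ as well, we see that the image of the differential contains that of
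\[
T_\varepsilon:H\oplus P_8^4\to P_{64},\qquad
T_\varepsilon(F,v)=F(g^2)+2\sum_{i=1}^4 g_iv_i\,\frac{\partial G_\varepsilon}{\partial z_i}(g^2).
\]
This formula also makes sense at $\varepsilon=0$, where $G_0=z_1z_2z_3z_4$ and
\[
T_0(F,v)=F(g^2)+2\pi\sum_{i=1}^4 v_i\,\frac{\pi}{g_i}.
\]
By partial fractions, the last sum ranges over all of $P_{32}$. So $T_0$ is onto by Lemma~\ref{lem:tetra}. Hence $T_\varepsilon$ is onto for small $\varepsilon\neq0$, and $\Phi$ is dominant.
\end{proof}

For minimality we use cuts taken from \cite{DR}. The count is the one behind the recursive dimension bound of \cite{KTB}.

\begin{lemma}\label{lem:min}
Lowering any one hidden width of $\bfd$ by one gives a non-filling architecture.
\end{lemma}

\begin{proof}
Cut a network into consecutive blocks, so that it reads $B_s\sigma\cdots\sigma B_1$. A block $(a,\dots,b)$ of depth $k$ computes $b$ forms, each with $N=\binom{a-1+2^{k-1}}{a-1}$ coefficients. For $j=1,\dots,s-1$ in turn, write each form of $B_j$ as a scalar, possibly zero, times a form with some coefficient equal to $1$, and absorb the squares of the scalars into $B_{j+1}$. The networks are then covered by finitely many polynomial families, in which the last block contributes $bN$ parameters and each other block $b(N-1)$. The total bounds the dimension of the neurovariety. In all six cases it is less than $65$:
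\[
\begin{array}{clr}
\toprule
\text{Lowered width}&\text{Blocks}&\text{Parameters}\\
\midrule
d_1&(2,2),\ (2,4,5,4,6,4,1)&2\cdot1+33=35\\
d_2&(2,3,3),\ (3,5,4),\ (4,6,4,1)&3\cdot2+4\cdot5+35=61\\
d_3&(2,3,4,4),\ (4,4),\ (4,6,4,1)&4\cdot4+4\cdot3+35=63\\
d_4&(2,3,4,5,3),\ (3,6,4,1)&3\cdot8+15=39\\
d_5&(2,3,4,5,4),\ (4,5),\ (5,4,1)&4\cdot8+5\cdot3+15=62\\
d_6&(2,3,4,5,4),\ (4,6,3),\ (3,1)&4\cdot8+3\cdot9+3=62\\
\bottomrule
\end{array}
\]
So none of these neurovarieties is $P_{64}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Lemma~\ref{lem:fill} shows that $\bfd$ is filling. A network with smaller hidden widths can be padded with zero weights to one of the six architectures of Lemma~\ref{lem:min}, so no smaller architecture is filling. Finally, the consecutive widths $5,4,6$ rule out unimodality.
\end{proof}

\section{Conclusion}

The proof explains why a valley of width four is enough. The square $\pi^2$ of a product of four octics moves in the $33$ directions $\pi P_{32}$. The other $32$ directions come from deforming the quartic $z_1z_2z_3z_4$. After specialization they split as $4\cdot4+2\cdot2+4\cdot3$, over a cycle of four edges, the two remaining edges, and the four faces of the tetrahedron.

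We have treated only the main theorem of \cite{DR}. Their further counterexamples, such as $(2,6,5,38,1)$ for $r=6$, and their classification in depth seven also use rank computations. A natural next step is to see whether cutting at a valley can replace those computations too.

\end{document}
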